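\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}

\title{Optimal Sample and Communication Complexity\\ of Serverless AUPRC Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area under the precision-recall curve (AUPRC) is a standard objective for imbalanced classification. Wu, Hu, Pei and Huang showed that $N$ nodes without a server can find an $\eps$-stationary point of its smooth surrogate with $O(N^{-1}\eps^{-5})$ samples per node and $O(N^{-1}\eps^{-3})$ communication rounds. Their analysis, like the faster single-machine methods found since, needs the denominator of the precision to stay away from zero.

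We write the surrogate exactly as the expectation of a randomly stopped sum and build an algorithm on this identity. Under the same assumptions it uses $O(N^{-1}\eps^{-3}+\eps^{-2})$ samples and loss evaluations per node and $O(\eps^{-2}/\sqrt{1-\lambda})$ rounds, where $1-\lambda$ is the spectral gap. For $N\le1/\eps$ we prove that its numbers of evaluations and rounds are optimal among all randomized algorithms. We also remove the lower bound on the denominator. If its reciprocal has bounded mean and root mean square at most $\kappa_2\le\infty$, the total sample complexity of online algorithms is $\Theta(\min\{\kappa_2\eps^{-3},\eps^{-4}\})$. Our construction further shows that the $\Omega(\eps^{-3})$ bound of nonconvex stochastic optimization persists when every sample function is bounded, Lipschitz and smooth. This answers a question of Arjevani et al.
\end{abstract}

\section{Introduction}
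In medical screening and fraud detection, positive examples are rare and the data are often held by several parties. Classifiers for such tasks are commonly judged by AUPRC. It is therefore useful to train for this metric directly, over a network in which each party talks only to its neighbors.

Wu et al.~\cite{slate} posed this task as a conditional stochastic optimization problem. Their main result \cite[Theorem 2]{slate} gives the algorithm SLATE-M a sample complexity of $O(N^{-1}\eps^{-5})$ per node. They compare this rate with a lower bound of Hu et al.~\cite{hu20}. That bound concerns methods built on a given biased gradient oracle, and faster single-machine methods exist \cite{hu21,he23,hu24}. Three difficulties remain in determining the complexity of the problem itself.

The first is bias. Precision is a ratio of two expectations, and SLATE-M spends $\eps^{-2}$ samples per node in every iteration to make the bias of a plug-in ratio small.

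The second is the denominator. The existing analyses assume that the outer function $-u_1/u_2$ has bounded derivatives. Under the usual squared hinge loss, a positive example that outscores nearly all other examples by the margin has a denominator close to zero. Thus the assumption can fail precisely because an example is ranked well.

The third is the lack of a lower bound. The $\Omega(\eps^{-3})$ bound of Arjevani et al.~\cite{arj} uses sample gradients that are controlled only in mean square, whereas the losses here are bounded and smooth for every sample. Whether smoothness of every sample allows a better rate is left open in \cite{arj}. This leads to our question. \textbf{How many samples and how much communication does serverless AUPRC maximization require?}

We make the following contributions (see Table~\ref{tab}).
\begin{itemize}
\item We give an unbiased gradient estimator for the AUPRC surrogate. It chooses its own inner sample size and stores nothing about past examples.
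\item Under the assumptions of \cite{slate}, the resulting algorithm, STEP, needs $O(N^{-1}\eps^{-3}+\eps^{-2})$ samples per node and $O(\eps^{-2}/\sqrt{1-\lambda})$ rounds. Neither bound has a logarithm of $N$ or $1/\eps$.
\item We replace the lower bound on the denominator by a first-moment condition, which holds automatically for the squared hinge loss with bounded scores.
\item We prove matching lower bounds on loss evaluations, on communication, and on the price of small denominators. They allow randomization and queries anywhere in $\R^d$.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Serverless AUPRC maximization for $N\le1/\eps$, with the constants $M,S,\kappa_1$ of Section~\ref{sec:ass} fixed. The first two rows omit the dependence on $\lambda$. Theorem~\ref{thm:low} states the scope of each lower bound.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Method & Denominator & Samples per node & Rounds\\
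\midrule
SLATE \cite{slate} & bounded below & $O(N^{-1}\eps^{-6})$ & $O(N^{-1}\eps^{-4})$\\
SLATE-M \cite{slate} & bounded below & $O(N^{-1}\eps^{-5})$ & $O(N^{-1}\eps^{-3})$\\
STEP & bounded below & $O(N^{-1}\eps^{-3})$ & $O(\eps^{-2}/\sqrt{1-\lambda})$\\
Lower bound & bounded below & $\Omega(N^{-1}\eps^{-3})$ & $\Omega(\eps^{-2}/\sqrt{1-\lambda})$\\
\midrule
STEP & moments only & $O(N^{-1}\min\{\kappa_2\eps^{-3},\eps^{-4}\})$ & $O(\eps^{-2}\log(2N)/\sqrt{1-\lambda})$\\
Lower bound & moments only & $\Omega(N^{-1}\min\{\kappa_2\eps^{-3},\eps^{-4}\})$ & $\Omega(\eps^{-2}/\sqrt{1-\lambda})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\subsection{AUPRC Maximization}
Qi et al.~\cite{qi} analyzed the surrogate used here on a finite data set, and \cite{wang21,wang22,jiang} improved their rate. These methods keep a running estimate for each positive example. Wu et al.~\cite{slate} removed this state and treated the online serverless problem. A later version with a server also has sample complexity of order $\eps^{-5}$ \cite{fcso}. We use the objective of \cite{slate}, which averages the local precisions. Objectives that compare examples across nodes are studied in \cite{fedxl}.

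\subsection{Conditional Stochastic Optimization}
On one machine, plug-in gradients give $O(\eps^{-5})$ \cite{hu20}, multilevel Monte Carlo gives $\tilde O(\eps^{-4})$ \cite{hu21}, and extrapolation gives $O(\eps^{-3.5})$ \cite{he23}. Unbiased multilevel gradients appear in \cite{goda,sen}. Hu et al.~\cite{hu24} combine multilevel estimators with recursive variance reduction, which leads to the exponent $3$ for sufficiently regular problems. We claim no novelty for that exponent on one machine with denominators bounded below. These works allow general outer functions, but they require uniform smoothness and so do not cover denominators that approach zero.

Our estimator uses the known idea of expanding a reciprocal as a geometric series and truncating it at random \cite{moka,chopin}. Our truncation depends on the observed losses and is nevertheless differentiable in the model. Both properties are needed for our bounds.

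\subsection{Serverless Learning and Lower Bounds}
The update rule of STEP is taken from earlier work. It combines the momentum estimator of \cite{storm} with gradient tracking, as in \cite{xin,slate}, and mixes by Chebyshev acceleration \cite{scaman}. For single-level problems with a given unbiased, mean-square smooth oracle, $O(\eps^{-3})$ samples and $\tilde O(\eps^{-2}/\sqrt{1-\lambda})$ rounds are known; see \cite{chen26} and its references.

Our hard instances use the monotone chain of Carmon et al.~\cite{carmon}, the idea of placing noise at the first unfinished link \cite{arj}, and the division of a chain between distant nodes \cite{scaman,lu,yuan}. The change-of-measure argument is standard; see \cite{sim} for its use in query complexity. Xia and Yuan~\cite{xia} prove zeroth-order lower bounds that, like ours, allow unrestricted queries and sample reuse. Our new ingredient is a periodic chain with hidden phases, whose sample functions are bounded and smooth on all of $\R^d$.

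\section{Preliminary}
\subsection{Serverless Multi-Party Collaborative Learning}
\textbf{Notation.} We write $a_+=\max\{a,0\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. A function is $S$-smooth if its gradient is $S$-Lipschitz. For a collection $\bx=(x_1,\dots,x_N)$ of local vectors, put
\[
\bar x=\frac1N\sum_nx_n,\qquad \bx^\perp=(x_n-\bar x)_{n\le N},\qquad |\bx|^2=\frac1N\sum_n\|x_n\|^2 .
\]
The network is described by a symmetric doubly stochastic matrix $W$ whose off-diagonal entries vanish outside the edges. We set $J=\mathbf 1\mathbf 1^\top/N$ and assume $\lambda=\|W-J\|<1$. Multiplication by $W$ costs one communication round.

\subsection{AUPRC}
Node $n$ draws examples $\xi=(z,y)$, with $y\in\{-1,1\}$, from a distribution $\D_n$. It can also draw from $\D_n^+$, the law of $\xi$ given $y=1$. The distributions may differ arbitrarily between nodes. A pairwise loss $\ell(x;z,z')$ replaces the indicator that the model $x\in\R^d$ ranks $z'$ above $z$. The main example is the squared hinge loss with score function $h$ and margin $s>0$:
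\begin{equation}\label{hinge}
\ell(x;z,z')=\big(s-h(x;z)+h(x;z')\big)_+^2 .
\end{equation}
The surrogate precision at a positive example $\xi$ is $A_n/D_n$, where
\[
A_n(x;\xi)=\E_{\xi'\sim\D_n}\big[\mathbf I(y'=1)\,\ell(x;z,z')\big],\qquad D_n(x;\xi)=\E_{\xi'\sim\D_n}\,\ell(x;z,z').
\]
The problem of \cite{slate} is to minimize
\begin{equation}\label{obj}
F(x)=\frac1N\sum_{n=1}^NF_n(x),\qquad F_n(x)=-\E_{\xi\sim\D_n^+}\frac{A_n(x;\xi)}{D_n(x;\xi)}\in[-1,0].
\end{equation}
A random point $\hat x$ is \emph{$\eps$-stationary} if $\E\|\nabla F(\hat x)\|\le\eps$.

\section{Algorithms}
\subsection{An Unbiased Gradient of the Precision}
Suppose $0\le\ell\le M$. If we scan independent examples $\xi'_1,\xi'_2,\dots$ and accept each with probability $\ell/(2M)$, the first accepted example is positive with probability $A_n/D_n$. The outcome of this rejection sampler is discontinuous in $x$. We replace it by a differentiable quantity with the same mean.

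Let $\omega$ consist of independent draws $\xi\sim\D_n^+$, $R\sim\mathrm{Exp}(1)$ and $\xi_1',\xi_2',\ldots\sim\D_n$. Put $Y_k=\mathbf I(y_k'=1)$ and
\[
e_k(x)=-\log\Big(1-\frac{\ell(x;z,z_k')}{2M}\Big),\qquad H_k(x)=\sum_{j=1}^ke_j(x),\qquad r_k(x)=(R-H_k(x))_+ .
\]
Our estimators of the precision and of $\nabla F_n$ are
\begin{equation}\label{est}
P(x;\omega)=\frac12\sum_{k\ge1}Y_k\big(r_{k-1}(x)^2-r_k(x)^2\big),\qquad G(x;\omega)=-\nabla P(x;\omega).
\end{equation}
All terms after $\tau(x)=\min\{k:H_k(x)\ge R\}$ vanish, together with their gradients. The inner examples are therefore drawn only as needed, and computing $G$ takes $\tau(x)$ evaluations of $\ell$ and $\nabla\ell$. A positive example with a small denominator automatically receives more inner samples.

\subsection{Serverless Tracking with Exact Precision Gradients (STEP)}
Algorithm~\ref{alg} uses \eqref{est} in a momentum recursion. The matrix $\widetilde W$ is a polynomial of degree $K$ in $W$, specified in Section~\ref{sec:mix}. In Line 5, both evaluations of $\hat G_{n,t}$ use the same copies of $\omega$.

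\begin{algorithm}[h]
\caption{STEP}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, step size $\eta$, momentum $\alpha\in(0,1]$, batch size $b$, common initial point $x_0$.
\STATE Set $x_{n,0}=x_0$ and $u_{n,-1}=v_{n,-1}=0$ for all $n$.
\FOR{$t=0,\dots,T-1$}
\STATE Each node $n$ takes $b$ fresh copies $\omega^1,\dots,\omega^b$ and sets $\hat G_{n,t}=\frac1b\sum_iG(\cdot\,;\omega^i)$.
\STATE $u_{n,t}=\hat G_{n,t}(x_{n,t})+(1-\alpha)\big(u_{n,t-1}-\hat G_{n,t}(x_{n,t-1})\big)$, omitting the second term if $t=0$.
\STATE $\bv_t=\widetilde W(\bv_{t-1}+\bu_t-\bu_{t-1})$.
\STATE $\bx_{t+1}=\widetilde W(\bx_t-\eta\bv_t)$.
\ENDFOR
\STATE \textbf{Output:} $\bar x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
This section states the results. All proofs are in the appendices.

\subsection{Assumptions}\label{sec:ass}
\begin{assumption}\label{a1}
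For every positive example $z$ and every example $z'$, the function $\ell(\cdot\,;z,z')$ is $S$-smooth on $\R^d$ and takes values in $[0,M]$.
\end{assumption}
\begin{assumption}\label{a2}
There are $\kappa_1<\infty$ and $\kappa_2\in[\kappa_1,\infty]$ such that, for all $n$ and $x$,
\[
\E_{\xi\sim\D_n^+}\frac{2M}{D_n(x;\xi)}\le\kappa_1,\qquad \E_{\xi\sim\D_n^+}\Big(\frac{2M}{D_n(x;\xi)}\Big)^2\le\kappa_2^2 .
\]
\end{assumption}
Throughout, we write
\[
L=180\,S\kappa_1/M,\qquad \rho=\kappa_2/\kappa_1\in[1,\infty].
\]
These assumptions are weaker than those behind \cite[Theorem 2]{slate}. Assumption~\ref{a1} is part of Assumption 1 there. The bound in that theorem also contains a constant $L_f$ that bounds the gradient of $f(u)=-u_1/u_2$ at the inner values. Since $|\partial f/\partial u_1|=1/u_2$, a finite $L_f$ forces $D_n\ge1/L_f$. Assumption~\ref{a2} then holds with $\kappa_1=\kappa_2=2ML_f$.

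For the squared hinge loss, a finite $\kappa_1$ needs no hypothesis on the denominator.

\begin{lemma}\label{lem:hinge}
Let $\ell$ be given by \eqref{hinge}, where each $h(\cdot\,;z)$ is $S_h$-smooth with values in $[0,1]$. Suppose $\Pr_{\D_n}(y=1)\ge p_+>0$ for all $n$, and let $c=\inf_{n,x,\xi}D_n(x;\xi)\ge0$. Then Assumptions~\ref{a1} and~\ref{a2} hold with $M=(1+s)^2$, $S=(20+4s)S_h$ and
\[
\kappa_1=\frac{8M\lceil2/s\rceil}{p_+s^2},\qquad \kappa_2=\max\Big\{\kappa_1,\sqrt{2M\kappa_1/c}\Big\}.
\]
\end{lemma}

The next lemma turns \eqref{obj} into a single-level problem.

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{a1} and~\ref{a2}, each $F_n$ is $L$-smooth, and for all $x,x'$:
\begin{itemize}
\item[(a)] $\E P(x;\omega)=-F_n(x)$ and $\E\tau(x)\le\kappa_1$;
\item[(b)] $\E G(x;\omega)=\nabla F_n(x)$ and $\E\|G(x;\omega)\|^2\le L$;
\item[(c)] $\E\|G(x;\omega)-G(x';\omega)\|^2\le\rho^2L^2\|x-x'\|^2$ if $\rho<\infty$.
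\end{itemize}
\end{lemma}

\subsection{The Communication Mechanism}\label{sec:mix}
Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$, and set
\[
\widetilde W=\frac{\mathsf T_K(W/\lambda)}{\mathsf T_K(1/\lambda)},\qquad K=\bigg\lceil\frac{2+\frac14\log_2\max\{1,N\alpha\}}{\sqrt{1-\lambda}}\bigg\rceil .
\]
If $\lambda=0$, take $\widetilde W=W$. Each iteration of STEP costs at most $2K$ rounds.

\begin{lemma}\label{lem:mix}
We have $\widetilde WJ=J\widetilde W=J$ and $\|\widetilde W-J\|\le\frac12\max\{1,N\alpha\}^{-1/4}$.
\end{lemma}

\subsection{Convergence Analysis of STEP}
\begin{theorem}\label{thm:up}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $\eta=1/(8L)$. If $\alpha=1$ or $N\alpha b\ge\rho^2$, then Algorithm~\ref{alg} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bar x_t)\|^2\le\frac{21L}{T}+\frac{9\alpha L}{Nb}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $0<\eps\le\sqrt L$ and choose
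\[
T=\Big\lceil\frac{30L}{\eps^2}\Big\rceil,\qquad b=\Big\lceil\frac{\min\{\rho\sqrt T,\,T\}}{N}\Big\rceil,\qquad \alpha=\min\Big\{1,\frac{\rho^2}{Nb}\Big\}.
\]
Then the output $\hat x$ satisfies $\E\|\nabla F(\hat x)\|^2\le\eps^2$. The expected numbers of examples and of loss evaluations at each node are
\[
O\bigg(\frac{\kappa_1L}{\eps^2}+\frac1N\min\Big\{\frac{\kappa_2L^{3/2}}{\eps^3},\ \frac{\kappa_1L^2}{\eps^4}\Big\}\bigg),
\]
and the number of rounds is $O\big(L\eps^{-2}\log(2\min\{N,\rho\})/\sqrt{1-\lambda}\big)$. The implied constants are absolute.
\end{corollary}

\begin{remark}
In the setting of \cite{slate} we may take $\rho=1$. STEP then needs $O(N^{-1}\eps^{-3}+\eps^{-2})$ samples per node and $O(\eps^{-2}/\sqrt{1-\lambda})$ rounds. The sample bound does not depend on the network or on the heterogeneity of the data, and the speedup is linear for $N\le1/\eps$. The guarantee for SLATE-M needs at least order $\eps^{-2}$ iterations of $\eps^{-2}$ samples each, so the saving is a factor $\eps^{-2}$ for every $N$.
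\end{remark}

\begin{remark}
For the squared hinge loss with fixed $s$, $p_+$ and $S_h$, Lemma~\ref{lem:hinge} gives
\[
O\big(\eps^{-2}+N^{-1}\eps^{-3}\min\{c^{-1/2},\eps^{-1}\}\big)
\]
samples per node. The bound of \cite{slate} is infinite at $c=0$. Ours is then still of lower order in $1/\eps$ than the rate of SLATE-M at any fixed $c>0$.
\end{remark}

\subsection{Lower Bounds}
We use the following first-order model. Node $n$ may draw examples from $\D_n$ or $\D_n^+$ and see their labels. A \emph{query} names a point $x\in\R^d$ and two examples drawn by that node, the first of them positive. It returns $\ell(x;z,z')$ and $\nabla\ell(x;z,z')$. The features and the loss are accessible only through queries. Algorithms may be randomized and adaptive, may reuse examples, and may send arbitrary messages to neighbors. The output may depend on everything seen by all nodes.

An algorithm is \emph{online} if each example serves as the first argument at no more than two values of $x$. SLATE, SLATE-M and STEP are online. An algorithm \emph{solves} a class if its output is $\eps$-stationary on every instance, in every dimension. Costs are worst-case expectations, and queries and examples are summed over the nodes.

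Let $\mathcal H$ be the class of squared hinge instances with $s=1$, scores in $[0,1]$, $1\le\ell\le3$ and $S=1$. They satisfy all the assumptions of \cite{slate}, and ours with $\kappa_1=\kappa_2=6$.

\begin{theorem}\label{thm:low}
The following hold for all $\eps$ below an absolute constant, with absolute implied constants.
\begin{itemize}
\item[(a)] On any network, every algorithm that solves $\mathcal H$ makes $\Omega(\eps^{-3})$ queries. This holds already in dimension $O(\eps^{-1}\log(1/\eps))$.
\item[(b)] On the ring of $N\ge4$ nodes with weights $1/3$, every algorithm that solves $\mathcal H$ with a query cost bounded independently of $d$ uses $\Omega(\eps^{-2}/\sqrt{1-\lambda})$ rounds.
\item[(c)] Let $\kappa_2\in[12,\infty]$. On any network, every online algorithm that solves the class defined by Assumptions~\ref{a1} and~\ref{a2} with $M=3$, $S=1$ and $\kappa_1=12$ draws $\Omega(\min\{\kappa_2\eps^{-3},\eps^{-4}\})$ examples.
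\end{itemize}
\end{theorem}

\begin{remark}
For $N\le1/\eps$, Corollary~\ref{cor} matches all three bounds up to constants. Part (a) counts evaluations, so it does not bound the number of distinct examples when reuse is unlimited. The losses in part (c) are not of the form \eqref{hinge}. We do not claim that the dependence on $\kappa_1$ is optimal.
\end{remark}

\begin{remark}
The proof of (a) constructs a single-level problem $\min_x\E_\sigma\varphi(x;\sigma)$ in which every $\varphi(\cdot\,;\sigma)$ is bounded by $1$, is $1$-smooth, and hence is $2$-Lipschitz. Finding an $\eps$-stationary point takes $\Omega(\eps^{-3})$ evaluations even if samples can be revisited at will. So smoothness of every sample, even with bounded noise, does not improve the exponent obtained under mean-square smoothness in \cite{arj}.
\end{remark}

\section{Conclusion}
Under the assumptions of Wu et al., serverless AUPRC maximization with $N\le1/\eps$ nodes takes $\Theta(\eps^{-3})$ loss evaluations in total and, in the worst case over networks, $\Theta(\eps^{-2}/\sqrt{1-\lambda})$ rounds. STEP attains both. It also converges without a lower bound on the denominator, with the best possible dependence on $\kappa_2$ among online methods. Our results are theoretical, and we have not tested the method experimentally. The optimal dependence on the class imbalance remains open, as does the exact rate for the squared hinge loss when $c=0$.

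\appendix
\section{Basic Lemmas}
Symbols introduced in an appendix are local to it. If $f\ge0$ is $S'$-smooth on $\R^d$, then $0\le f(x-\nabla f(x)/S')\le f(x)-\|\nabla f(x)\|^2/(2S')$. Hence
\begin{equation}\label{self}
\|\nabla f(x)\|^2\le2S'f(x).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:hinge}}
Write $h=h(x;z)$ and $h'=h(x;z')$. By \eqref{self}, $\|\nabla h'-\nabla h\|^2\le8S_h$. Thus $\nabla\ell=2(s+h'-h)_+(\nabla h'-\nabla h)$ has Lipschitz constant at most $16S_h+4(1+s)S_h$. Clearly $0\le\ell\le(1+s)^2$.

Fix $n$ and $x$. Partition $[0,1]$ into $\lceil2/s\rceil$ intervals of length at most $s/2$. Let $\mu_j$ be the probability under $\D_n^+$ that the score lies in interval $j$. If the score of $\xi$ lies in that interval, then $D_n(x;\xi)\ge p_+\mu_js^2/4$. Therefore
\[
\E\frac1{D_n}\le\sum_{j:\mu_j>0}\mu_j\,\frac{4}{p_+\mu_js^2}\le\frac{4\lceil2/s\rceil}{p_+s^2}.
\]
Finally, $\E(2M/D_n)^2\le(2M/c)\kappa_1$ if $c>0$. \qed

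\subsection{Proof of Lemma~\ref{lem:est}}
Write $p=p(x;\xi)=D_n(x;\xi)/(2M)$, $\ell_k=\ell(x;z,z_k')$, $\nu=\tau-1$ and $\beta=3S/M$. Then $L=60\beta\kappa_1$.

\emph{Step 1: mean and cost.} Integrating over $R$ alone gives
\[
\tfrac12\E_R\,r_k^2=\Pr\nolimits_R(R>H_k)=\exp(-H_k)=\prod_{j\le k}\Big(1-\frac{\ell_j}{2M}\Big).
\]
Given $\xi$, the $k$-th term of $P$ is nonnegative and has mean $(1-p)^{k-1}A_n/(2M)$. Since $p>0$ almost surely, these means sum to $A_n/D_n$. Also $\Pr(\tau>k\mid\xi)=(1-p)^k$, so $\E\tau=\E[1/p]\le\kappa_1$. This proves (a).

\emph{Step 2: moments.} By Markov's inequality applied to $\exp(-H_k)$,
\[
\Pr(\nu\ge k\mid\xi,R)=\Pr(H_k<R\mid\xi,R)\le\exp(R-pk).
\]
So, given $\xi$ and $R$, the variable $p\nu$ is stochastically dominated by $R+R'$, where $R'$ is an independent $\mathrm{Exp}(1)$ variable. Using $\E R^j=j!$ and Assumption~\ref{a2}, we obtain at every $x$
\begin{equation}\label{mom}
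\E[R\nu]\le3\kappa_1,\qquad \E[R^3\nu]\le30\kappa_1,\qquad \E[R^2\nu^2]\le40\kappa_2^2 .
\end{equation}

\emph{Step 3: pathwise bounds.} We have $\nabla e_k=\nabla\ell_k/(2M-\ell_k)$ and, by \eqref{self}, $\|\nabla\ell_k\|^2\le2SM$. Thus $e_k$ is nonnegative and smooth with constant $S/M+2SM/M^2=\beta$. Since $H_\nu<R$, the Cauchy--Schwarz inequality and \eqref{self} give
\begin{equation}\label{sumgrad}
\Big(\sum_{j\le\nu}\|\nabla e_j\|\Big)^2\le2\beta R\nu .
\end{equation}
Call $x$ \emph{generic} if $\tau(x)<\infty$ and $H_{\tau(x)}(x)>R$. Each fixed $x$ is generic almost surely. Near a generic point $\tau$ is constant, and differentiating \eqref{est} gives
\[
\nabla P=\sum_{j\le\nu}c_j\nabla e_j,\qquad c_j=Y_jr_j-\sum_{k>j}Y_k(r_{k-1}-r_k).
\]
Both $Y_jr_j$ and the last sum lie in $[0,r_j]$, so $|c_j|\le R$. By \eqref{sumgrad},
\begin{equation}\label{gbound}
\|G\|^2\le2\beta R^3\nu .
\end{equation}
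Substituting $r_k=R-H_k$ for $k\le\nu$ and $r_\tau=0$ yields
\[
c_j=(Y_j-Y_\tau)R+\sum_{k\le\nu}\big(Y_\tau-Y_{\max\{j,k\}}\big)e_k .
\]
Hence $\|\nabla c_j\|\le\sum_{k\le\nu}\|\nabla e_k\|$. At a generic $x$, the product rule and \eqref{sumgrad} give
\begin{equation}\label{loclip}
\limsup_{x'\to x}\frac{\|G(x')-G(x)\|}{\|x'-x\|}\le\beta R\nu+2\beta R\nu=3\beta R\nu .
\end{equation}

\emph{Step 4: integration along a segment.} Fix $x,x'$ and let $x^t=x+t(x'-x)$ for $t\in[0,1]$. By Assumption~\ref{a2}, $\int_0^1dt/p(x^t;\xi)<\infty$ for almost every $\xi$. As $p$ is Lipschitz in $t$, it then has no zero on $[0,1]$.

Fix such a $\xi$. The functions $H_k/k$ have a common Lipschitz constant. By the strong law at rational $t$, they almost surely converge uniformly on the segment to $\E[e_1(x^t)\mid\xi]\ge p(x^t;\xi)>0$. Hence, near the segment, $P$ is a finite sum of functions with Lipschitz gradients. By Fubini's theorem, almost surely $x^t$ is generic for almost every $t$. So \eqref{loclip} gives
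\[
\|G(x')-G(x)\|\le3\beta\|x'-x\|\int_0^1R\,\nu(x^t)\,dt .
\]
By \eqref{mom} and Jensen's inequality,
\[
\E\|G(x')-G(x)\|\le9\beta\kappa_1\|x'-x\|,\qquad \E\|G(x')-G(x)\|^2\le360\beta^2\kappa_2^2\|x'-x\|^2 .
\]
The second bound implies (c), and the first shows that $\E G$ is $L$-Lipschitz. Equations \eqref{mom} and \eqref{gbound} give $\E\|G\|^2\le L$. We may therefore take expectations in $P(x)-P(x')=\int_0^1\langle G(x^t),x'-x\rangle dt$ to obtain
\[
F_n(x')-F_n(x)=\int_0^1\langle\E G(x^t),x'-x\rangle\,dt .
\]
Since $\E G$ is continuous, it is the gradient of $F_n$. This proves (b) and the smoothness of $F_n$. \qed

\subsection{Proof of Lemma~\ref{lem:mix}}
The case $\lambda=0$ is immediate. Otherwise $\widetilde W$ is symmetric and fixes $\mathbf 1$. On $\mathbf 1^\perp$ the eigenvalues of $W/\lambda$ lie in $[-1,1]$, where $|\mathsf T_K|\le1$. The claim follows from the choice of $K$ and
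\[
\mathsf T_K(1/\lambda)\ge\tfrac12\big(\lambda^{-1}+\sqrt{\lambda^{-2}-1}\big)^K\ge\tfrac12\big(1+\sqrt{1-\lambda}\big)^K\ge2^{K\sqrt{1-\lambda}-1}. \qquad\qed
\]

\section{Convergence of STEP}
Let $\mathbf g_t=(\nabla F_n(x_{n,t}))_{n\le N}$, $\bq_t=\bu_t-\mathbf g_t$ and $\mu=\alpha L/(Nb)$. Sums over $t$ run from $0$ to $T-1$ unless stated otherwise. Define
\[
X=\sum_t\E|\bx_t^\perp|^2,\qquad U=\sum_t\E\|\bar u_t\|^2,\qquad \Delta=\sum_{t=1}^{T-1}\E|\bx_t-\bx_{t-1}|^2,
\]
and $\Lambda=L+2\mu T+2L^2\Delta$. These quantities are finite by Lemma~\ref{lem:est}(b). Since $\widetilde W$ preserves averages, $\bar v_t=\bar u_t$ and $\bar x_{t+1}=\bar x_t-\eta\bar u_t$.

\subsection{Proofs of the Intermediate Lemmas}
\begin{lemma}\label{lem:err}
Under the hypotheses of Theorem~\ref{thm:up},
\[
\sum_t\E\|\bar q_t\|^2\le\Lambda,\qquad \sum_t\E|\bu_t-\bu_{t-1}|^2\le4\max\{1,N\alpha\}\Lambda .
\]
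\end{lemma}
\begin{proof}
Put $Z_{n,t}=\hat G_{n,t}-\nabla F_n$. Then $\bq_t=(1-\alpha)\bq_{t-1}+\boldsymbol\zeta_t$, where $\bq_{-1}=0$, $\zeta_{n,0}=Z_{n,0}(x_0)$ and
\[
\zeta_{n,t}=\alpha Z_{n,t}(x_{n,t})+(1-\alpha)\big(Z_{n,t}(x_{n,t})-Z_{n,t}(x_{n,t-1})\big)\qquad(t\ge1).
\]
Given the past, the $\zeta_{n,t}$ are centered and independent across nodes. They are therefore pairwise orthogonal in mean square over all pairs $(n,t)$. Lemma~\ref{lem:est} gives
\[
\Xi:=\sum_t\E|\boldsymbol\zeta_t|^2\le\frac Lb+\frac{2\alpha^2LT}{b}+\frac{2(1-\alpha)^2\rho^2L^2\Delta}{b},
\]
where the last term is absent if $\alpha=1$. The hypothesis gives $1/b\le N\alpha$, and also $\rho^2/b\le N\alpha$ if $\alpha<1$. Thus $\Xi\le N\alpha\Lambda$. Orthogonality and $1-(1-\alpha)^2\ge\alpha$ yield
\[
\sum_t\E|\bq_t|^2\le\Xi/\alpha,\qquad \E\|\bar q_t\|^2=\E|\bq_t|^2/N,
\]
which proves the first claim.

For $t\ge1$ we have $\bu_t-\bu_{t-1}=(\mathbf g_t-\mathbf g_{t-1}-\alpha\bq_{t-1})+\boldsymbol\zeta_t$, and the two parts are orthogonal. Also $\E|\bu_0|^2\le L$. The second sum is therefore at most $L+2L^2\Delta+2\alpha\Xi+\Xi\le\Lambda+3N\alpha\Lambda$.
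\end{proof}

\begin{lemma}\label{lem:cons}
Under the same hypotheses, $L^2X\le\Lambda/16$ and $\Lambda\le2L+4\mu T+U/16$.
\end{lemma}
\begin{proof}
Let $\tilde\lambda=\|\widetilde W-J\|$ and $\gamma=\tilde\lambda/(1-\tilde\lambda)$. By Lemma~\ref{lem:mix}, $\gamma^4\max\{1,N\alpha\}\le1$. The updates give
\[
|\bv_t^\perp|\le\tilde\lambda\big(|\bv_{t-1}^\perp|+|\bu_t-\bu_{t-1}|\big),\qquad |\bx_{t+1}^\perp|\le\tilde\lambda\big(|\bx_t^\perp|+\eta|\bv_t^\perp|\big),
\]
with $\bv_{-1}^\perp=\bx_0^\perp=0$. Apply the triangle inequality for the norm $(\sum_t\E(\cdot)^2)^{1/2}$ to each recursion. With Lemma~\ref{lem:err}, this gives
\[
X\le\gamma^2\eta^2\sum_t\E|\bv_t^\perp|^2\le\gamma^4\eta^2\sum_t\E|\bu_t-\bu_{t-1}|^2\le4\eta^2\Lambda=\frac{\Lambda}{16L^2}.
\]
Next, $|\bx_t-\bx_{t-1}|^2=\eta^2\|\bar u_{t-1}\|^2+|\bx_t^\perp-\bx_{t-1}^\perp|^2$, so $\Delta\le\eta^2U+4X$. Hence $2L^2\Delta\le U/32+\Lambda/2$. Substituting this into the definition of $\Lambda$ proves the second claim.
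\end{proof}

\subsection{Proofs of Theorem~\ref{thm:up} and Corollary~\ref{cor}}
Since $F$ is $L$-smooth,
\[
F(\bar x_{t+1})\le F(\bar x_t)-\frac\eta2\|\nabla F(\bar x_t)\|^2-\frac\eta2(1-\eta L)\|\bar u_t\|^2+\frac\eta2\|\nabla F(\bar x_t)-\bar u_t\|^2 .
\]
Moreover $\|\nabla F(\bar x_t)-\bar u_t\|^2\le2L^2|\bx_t^\perp|^2+2\|\bar q_t\|^2$. Sum over $t$, and use $-1\le F\le0$ and Lemmas~\ref{lem:err} and~\ref{lem:cons}:
\[
\sum_t\E\|\nabla F(\bar x_t)\|^2\le16L-\frac78U+\frac{17}8\Lambda\le21L+9\mu T .
\]
This proves the theorem.

With the parameters of the corollary, either $\alpha=1$ or $N\alpha b=\rho^2$. Since $Nb\ge T$ or $Nb\ge\rho\sqrt T$,
\[
\frac{\alpha}{Nb}=\min\Big\{\frac1{Nb},\frac{\rho^2}{(Nb)^2}\Big\}\le\frac1T .
\]
The bound of the theorem is thus at most $30L/T\le\eps^2$. Each copy of $\omega$ is used at no more than two points, both independent of it. By Lemma~\ref{lem:est}(a), a node uses at most $(1+2\kappa_1)bT$ examples and evaluations in expectation. Here $\kappa_1\ge2$ and $bT\le T+\min\{\rho T^{3/2},T^2\}/N$. Finally, there are at most $2KT$ rounds, and $N\alpha\le\min\{N,\rho^2\}$. \qed

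\section{Lower Bounds}
\subsection{The Hard Functions}
Split $x\in\R^{Bm}$ into $B$ blocks of $m$ coordinates $x_{ij}$. Let the phases $\theta_{ij}$ be independent and uniform on $[0,2\pi)$, and let $\theta_i$ denote the phases of block $i$. Put
\[
c_{ij}=\cos(\sqrt m\,x_{ij}-\theta_{ij}),\qquad a_i=\frac1m\sum_jc_{ij},\qquad a_i^\pm=\frac1m\sum_j(\pm c_{ij})_+^2 .
\]
Block $i$ is \emph{quiet} at $x$ if $a_i^+<0.3$ and $a_i^-<0.3$. This is an open condition. For fixed $x$ we have $\E a_i^\pm=1/4$. So if $x$ is independent of $\theta_i$, Hoeffding's inequality gives
\begin{equation}\label{hoef}
\Pr(\text{block $i$ is not quiet at }x)\le2e^{-m/200}.
\end{equation}

Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,0.4]$ and $1$ on $[0.45,\infty)$. With $\Gamma_0=1$, define the chain
\[
\Gamma_i=\Psi(a_i^+)+\Psi(a_i^-),\qquad \Phi_i=\Gamma_{i-1}a_i+\Psi(a_i^+)-\Psi(a_i^-),\qquad \Phi=\sum_{i=1}^B\Phi_i .
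\]
The next weights select the link at which noise is placed. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and set
\[
\Sigma_i=400\sum_{k=i}^B\big[(a_k^+-0.3)_+^2+(a_k^--0.3)_+^2\big],\qquad w_i=\Gamma_{i-1}\,\chi(\Sigma_i).
\]
Let $0<\delta\le1/40$. Given the phases, a \emph{sample} $\sigma$ consists of independent angles $\sigma_{ij}\in[0,2\pi)$ with densities $(1+2\delta\cos(\sigma_{ij}-\theta_{ij}))/(2\pi)$. Define
\[
\hat a_i=\frac1m\sum_j\cos(\sqrt m\,x_{ij}-\sigma_{ij}),\qquad \Phi^0=\Phi-\sum_iw_ia_i,\qquad \Phi^1(\cdot\,;\sigma)=\sum_iw_i\hat a_i .
\]
Direct integration gives $\E_\sigma\hat a_i=\delta a_i$, and so
\begin{equation}\label{mean}
\delta\Phi^0+\E_\sigma\Phi^1=\delta\Phi .
\end{equation}

\subsection{Proofs of the Intermediate Lemmas}
\begin{lemma}\label{lem:reg}
The function $\Phi^1(\cdot\,;\sigma)$ is $O(1)$-smooth and has absolute value $O(1)$. The function $\Phi^0$ and every sum of a subset of the $\Phi_i$ are $O(1)$-smooth and have absolute value $O(B)$. All constants are absolute.
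\end{lemma}
\begin{proof}
Call a function \emph{regular} if its absolute value and smoothness constant are $O(1)$. By \eqref{self}, its gradient is then $O(1)$ too. Thus regularity is preserved by sums and products of two functions, and by composition with a fixed function that has a Lipschitz derivative.

Each of $a_i,a_i^\pm,\hat a_i$ has the form $\frac1m\sum_jf_j(\sqrt m\,x_{ij})$, with $|f_j|\le1$ and $f_j'$ $2$-Lipschitz. These functions are therefore regular, and so are $\Gamma_i$ and $\Phi_i$. The $\Phi_i$ with odd $i$ depend on disjoint sets of coordinates, as do those with even $i$. This proves the claim about sums of the $\Phi_i$.

The function $\Sigma_i$ is nonnegative and separable over blocks, hence $O(1)$-smooth. By \eqref{self}, its gradient is $O(1)$ where $\Sigma_i\le1$. As $\chi'$ and $\chi''$ vanish on $[1,\infty)$, the function $\chi(\Sigma_i)$ is regular, and so is $w_i$.

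Let $i<k$. On the closed support of $w_i$ we have $\Sigma_i\le1$. On that of $w_k$ we have $\max\{a_{k-1}^+,a_{k-1}^-\}\ge0.4$, which forces $\Sigma_i\ge4$. So the supports are disjoint, and near any point at most one $w_i$ is nonzero. It follows that $\sum_iw_ia_i$ and $\sum_iw_i\hat a_i$ are regular.
\end{proof}

\begin{lemma}\label{lem:grad}
If block $B$ is quiet at $x$, then $\|\nabla\Phi(x)\|\ge0.3$.
\end{lemma}
\begin{proof}
Regard $\Phi$ as a function of the $c_{ij}$ and set $a_{B+1}=0$. Since $|a_{i+1}|\le1$,
\[
m\frac{\partial\Phi}{\partial c_{ij}}=\Gamma_{i-1}+2(c_{ij})_+\Psi'(a_i^+)(1+a_{i+1})+2(-c_{ij})_+\Psi'(a_i^-)(1-a_{i+1})\ge\Gamma_{i-1}.
\]
Also $(\partial c_{ij}/\partial x_{ij})^2=m(1-c_{ij}^2)$. Hence $\|\nabla\Phi\|^2\ge\Gamma_{i-1}^2(1-a_i^+-a_i^-)$ for every $i$. Since $\Gamma_B=0$, there is a first $i$ with $\Gamma_i<1$. For this $i$ we have $\Gamma_{i-1}\ge1$ and $a_i^\pm<0.45$, so $\|\nabla\Phi\|^2\ge0.1$.
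\end{proof}

Let $\sigma^{(1)},\sigma^{(2)},\dots$ be independent samples given the phases. A \emph{free call} returns the value and gradient of $\Phi^0$ at a chosen point. A \emph{paid call} does the same for $\Phi^1(\cdot\,;\sigma^{(l)})$, with $l$ also chosen by the algorithm. Put $q=\lfloor1/(800\delta^2)\rfloor$.

\begin{lemma}\label{lem:hard}
Suppose a randomized algorithm makes at most $Q$ calls, fewer than $Bq$ of them paid. If $m\ge800\log(8B(Q+1))$, then block $B$ is quiet at its output with probability at least $3/4$.
\end{lemma}
\begin{proof}
If blocks $i,\dots,B$ are quiet at $x$, then near $x$ we have $w_i=\Gamma_{i-1}$, $\Phi_i=\Gamma_{i-1}a_i$, and $w_k=\Phi_k=0$ for $k>i$. Therefore, near $x$,
\begin{equation}\label{level}
\Phi^0=\sum_{k<i}(\Phi_k-w_ka_k),\qquad \Phi^1=\sum_{k<i}w_k\hat a_k+\Gamma_{i-1}\hat a_i,
\end{equation}
where each sum $\Sigma_k$ is cut off at block $i-1$. The right sides are defined for all $x$. They involve only $\theta_1,\dots,\theta_{i-1}$ and the first $i$ blocks of the sample.

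Treat the output as a final call. A call is in \emph{stage} $i$ if the number of earlier paid calls lies in $[(i-1)q,iq)$, so every call is in one of the stages $1,\dots,B$. Consider a modified run in which calls in stage $i$ are answered by the right sides of \eqref{level}. Let $\mathcal E_{k,l}$ be the event that call $l$ of this run occurs in a stage $i\le k$ and block $k$ is not quiet at its point. If no $\mathcal E_{k,l}$ occurs, the true and modified runs agree by induction, and block $B$ is quiet at the output.

Fix $k$ and $l$. Until stage $k$ ends, the modified run depends on $\theta_k$ only through the $k$-th blocks of the at most $q$ samples called in stage $k$. Given $\theta_k$, the $k$-th blocks of all samples are i.i.d.\ and independent of the other variables. We may therefore assign them, in order of first use, from a list of $q$ independent blocks drawn in advance.

Let $\Pr_0$ be the law under which this list is instead uniform and independent of $\theta_k$. Under $\Pr_0$, the run through stage $k$ is independent of $\theta_k$. By \eqref{hoef}, $\Pr_0(\mathcal E_{k,l})\le2e^{-m/200}$. The likelihood ratio is a product of $mq$ factors of the form $1+2\delta\cos(\sigma-\theta)$, so its second moment under $\Pr_0$ is $(1+2\delta^2)^{mq}\le e^{m/400}$. By the Cauchy--Schwarz inequality,
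\[
\Pr(\mathcal E_{k,l})\le\big(2e^{-m/200}e^{m/400}\big)^{1/2}\le2e^{-m/800}.
\]
A union bound over the $B(Q+1)$ events completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
In each part we show that an algorithm of too small a cost has $\|\nabla F(\hat x)\|\ge3\eps$ with probability at least $1/2$, where the phases are random. For some fixed phases it then has $\E\|\nabla F(\hat x)\|>\eps$. Throughout, $C$ is a sufficiently large absolute constant, and the two labels are equally likely.

For (a) and (b), take $s=1$ and give every positive example the score $0$. Give a negative example with feature $z'$ the score $\sqrt{2+\varphi(x;z')}-1$, where $\varphi$ is $1$-smooth and $|\varphi|\le1$. The loss is then $1$ against a positive example and $2+\varphi$ against a negative one. The instance belongs to $\mathcal H$, and
\begin{equation}\label{embed}
F_n(x)=-\frac1{3+\E[\varphi(x;z')\mid y'=-1]} .
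\end{equation}
For (b) and (c) we also use the map $\Upsilon(\psi)=(1/3-\psi)^{-1}-3$ on $[-1/12,1/12]$. It satisfies
\[
-\frac1{3+\Upsilon(\psi)}=\psi-\frac13,\qquad |\Upsilon|\le1,\qquad |\Upsilon'|\le16,\qquad |\Upsilon''|\le128 .
\]
If $\psi$ is an $S'$-smooth function with $|\psi|\le1/12$, then $\|\nabla\psi\|^2\le S'/3$ by \eqref{self}. Hence $\Upsilon(\psi)$ is $60S'$-smooth.

\paragraph{Part (a).}
Let $\delta=160C\eps$ and $B=\lfloor1/\delta\rfloor$. At every node, a negative example has a sample $\sigma$ as its feature, and
\[
\varphi(x;\sigma)=\big(\delta\Phi^0(x)+\Phi^1(x;\sigma)\big)/C .
\]
This choice is admissible by Lemma~\ref{lem:reg}. By \eqref{mean}, \eqref{embed} and Lemma~\ref{lem:grad}, we have $\|\nabla F\|\ge0.3\delta/(16C)=3\eps$ wherever block $B$ is quiet.

A query can be answered with at most one free and one paid call. If the expected number of queries is at most $Bq/4$, then with probability at least $3/4$ there are fewer than $Bq$. Apply Lemma~\ref{lem:hard}, with $Q=2Bq$ and the smallest permitted $m$, to the algorithm stopped before query number $Bq$. With probability at least $1/2$, the algorithm is not stopped and block $B$ is quiet at its output. So the cost must exceed $Bq/4=\Omega(\eps^{-3})$. The dimension is $Bm=O(\eps^{-1}\log(1/\eps))$.

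\paragraph{Part (b).}
On this ring $1-\lambda=\frac43\sin^2(\pi/N)\ge N^{-2}$. Let $n_0=\lfloor N/4\rfloor\ge N/7$. The arcs $V_1=\{1,\dots,n_0\}$ and $V_0=\{2n_0+1,\dots,3n_0\}$ are at distance more than $n_0$. Let $B=\lfloor(70C\eps)^{-2}\rfloor$ and put
\[
\psi_n(x)=\frac1{CB}\sum_{i\equiv j\ (\mathrm{mod}\ 2)}\Phi_i(\sqrt B\,x)\quad\text{for }n\in V_j,
\]
with $\psi_n=0$ at the other nodes. Negative examples at node $n$ have $\varphi=\Upsilon(\psi_n)$, which is admissible by Lemma~\ref{lem:reg}. Then
\[
F(x)=-\frac13+\frac{n_0}{NCB}\,\Phi(\sqrt B\,x).
\]
In this part, quietness refers to the point $\sqrt Bx$. If block $B$ is quiet, then $\|\nabla F(x)\|\ge0.3/(7C\sqrt B)\ge3\eps$.

Suppose that in every dimension the algorithm uses, in expectation, at most $Q_0$ queries and at most $(B-1)n_0/8$ rounds. Cap each node at $Q=\lceil8Q_0\rceil$ queries, and stop before round $(B-1)n_0$. This changes the run with probability at most $1/4$. Stage $i$ consists of the queries made when the number of completed rounds lies in $[(i-1)n_0,in_0)$. Only the stages $1,\dots,B-1$ occur.

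Consider a modified run in which all $\Phi_k$ with $k>i$ are deleted from the answers during stage $i$. In this run, all queries through stage $i$ are independent of $\theta_{i+1},\dots,\theta_B$, and the output is independent of $\theta_B$. Up to the end of stage $i$, the phases $\theta_i$ enter the answers only during that stage and only on the arc that holds $\Phi_i$. No message can reach the opposite arc within one stage. Hence the queries of the opposite arc through stage $i$ are also independent of $\theta_i$.

Apply \eqref{hoef} to these queries and to the output, indexing each query by its node and its position in that node's sequence. Except with probability $2B(NQ+1)e^{-m/200}$, the following hold:
\begin{itemize}
\item in each stage $i$, blocks $i+1,\dots,B$ are quiet at all queries;
\item in each stage $i$, block $i$ is quiet at all queries of the opposite arc;
\item block $B$ is quiet at the output.
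\end{itemize}
Choose $m$ so that the exceptional probability is at most $1/4$.

The function $\Phi_k$ vanishes near any point where blocks $k-1$ and $k$ are quiet. The deleted terms have $k\ge i+2$ on the arc holding $\Phi_i$, and $k\ge i+1$ on the opposite arc. Outside the exceptional event they all vanish near the queried points, so the true and modified runs agree. Thus the output has gradient norm at least $3\eps$ with probability at least $1/2$. The expected number of rounds must therefore exceed $(B-1)n_0/8=\Omega(\eps^{-2}/\sqrt{1-\lambda})$.

\paragraph{Part (c).}
Set
\[
p_0=\max\{72/\kappa_2^2,\,(400C\eps)^2\},\qquad \delta=10C\eps/\sqrt{p_0},\qquad B=\lfloor1/(p_0\delta)\rfloor .
\]
Then $\delta\le1/40$, and $p_0\le1/2$ for small $\eps$. All nodes have the same distribution. With probability $p_0$, a positive example is \emph{rare} and has a sample $\sigma$ as its feature. Otherwise it has a fixed feature $\star$. Negative examples have another fixed feature $\circ$. Put $v(\sigma)=p_0$, $v(\star)=1$ and
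\[
\psi(x;\sigma)=\frac1C\,\Phi^1\Big(\frac x{\sqrt{p_0}};\sigma\Big),\qquad \psi(x;\star)=\frac{p_0\delta}{(1-p_0)C}\,\Phi^0\Big(\frac x{\sqrt{p_0}}\Big).
\]
Define the loss by
\[
\ell(x;z,z')=\begin{cases}v(z),&z'\ne\circ,\\ v(z)\big(2+\Upsilon(\psi(x;z))\big),&z'=\circ.\end{cases}
\]
By Lemma~\ref{lem:reg}, $|\psi|\le1/12$ and $\psi(\cdot\,;z)$ is $O(1/(Cv(z)))$-smooth. So Assumption~\ref{a1} holds with $M=3$ and $S=1$. Since $D_n\ge v(z)$, the two moments in Assumption~\ref{a2} are at most $12$ and $72/p_0\le\kappa_2^2$. We have $-A_n/D_n=\psi-1/3$, so \eqref{mean} gives
\[
F(x)=-\frac13+\frac{p_0\delta}{C}\,\Phi\Big(\frac x{\sqrt{p_0}}\Big).
\]
If block $B$ is quiet at $x/\sqrt{p_0}$, then $\|\nabla F(x)\|\ge0.3\sqrt{p_0}\,\delta/C=3\eps$.

An online algorithm can be simulated with at most two paid calls per rare example and two free calls per other example. Suppose it draws at most $Bq/(16p_0)$ examples in expectation. Each new example is rare with probability at most $p_0$ given the past, so the expected number of paid calls is at most $Bq/8$. By Markov's inequality, with probability at least $3/4$ there are fewer than $Bq$ paid calls and at most $Q=\lceil Bq/p_0\rceil$ calls in total. Apply Lemma~\ref{lem:hard} to the algorithm stopped at these limits. As in part (a), its output has gradient norm at least $3\eps$ with probability at least $1/2$. The expected number of examples must therefore exceed
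\[
\frac{Bq}{16p_0}=\Omega\big(p_0^{-2}\delta^{-3}\big)=\Omega\big(p_0^{-1/2}\eps^{-3}\big)=\Omega\big(\min\{\kappa_2\eps^{-3},\eps^{-4}\}\big). \qquad\qed
\]

\end{document}
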